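\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Knowledge Graph Completion without a Large Margin\\ under Spread Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding models such as \textsc{ComplEx} assume that the facts of a knowledge
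graph are the signs, possibly noisy, of a low-rank tensor. This is enough for
generalization in principle, but algorithmic guarantees have depended on small
scores or a large margin, and low rank provides neither. We give an algorithm
whose sample size is only logarithmic in these quantities. Consider $n$
entities, $m\le n$ relations, and logistic labels generated by embeddings with
coordinates at most $2^b$ in absolute value. Suppose that the sampling
distribution is \emph{spread}: no relation--entity pair is heavily
over-represented, and the graph of entity pairs mixes in a bounded number of
steps. For fixed rank, accuracy, spread parameters and $\beta>0$, the algorithm
reads $O(b\,n^{1+\beta}\sqrt m)$ triples, runs in time $n^{O(b)}$, and returns
an accurate model of the same rank. The same holds for noiseless labels with
margin $2^{-b}$. Only the two-way marginals of the distribution are
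constrained, so it may concentrate near the decision boundary, or on triples no
two of which agree in two positions. For $m=n$ the exponent approaches $3/2$,
the conjectured computational threshold already at rank one. We also give a
spread distribution, with labels of constant rank, on which the logistic loss
is essentially trivial unless the factors have polynomially large norm.
\end{abstract}

\noindent\textbf{Keywords:} complex embeddings, knowledge graph, tensor
completion, sign-rank, computational learning theory

\section{Introduction}

A knowledge graph records facts $r(s,o)$, in which a relation $r$ links a
subject $s$ to an object $o$. Most true facts are never recorded, and link
prediction aims to infer them from those that are. Factorization models attach
a short vector to each entity and each relation, and score a triple by a
trilinear function of its three vectors.

\citet{trouillon2017} support their \textsc{ComplEx} model with two arguments
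about generalization. First, only the signs of the scores matter, and the
sign-rank of a relation can be far below its rank. Their example is a
one-to-one relation such as \texttt{marriedTo}. Second, relations share their
entities, so observations of one relation should help to predict the others.
Since fitting signs at a given rank is NP-hard, they run stochastic gradient
descent on a regularized logistic loss, and leave its global behavior open.

Behind both arguments lies a computational question. \emph{If a low-rank model
explains the labels, can one be found from far fewer than $mn$ observations?}
Below $mn$, most entities are never seen with most relations, so a positive
answer has to use sharing. There are two obstacles.

\begin{itemize}
\item \emph{Small margins.} A low sign-rank may be achieved only with scores
that are tiny compared with the embeddings. Guarantees based on norms pay a
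power of this ratio in their sample size.
\item \emph{Structured samples.} Training triples are true facts and
corruptions of them, and are far from uniform. Spectral methods that unfold
the tensor compare distinct triples that agree in two positions. With
one-to-one relations there may be no such triples.
\end{itemize}

In this work we overcome both obstacles, under a condition on the two-way
marginals of the sampling distribution that we call \emph{spread}. Fix the
rank, the accuracy, the spread parameters and $\beta>0$, and let $m\le n$. If
the embeddings are polynomially bounded in the logistic model, or the margin is
inverse polynomial in the noiseless one, then $O(n^{1+\beta}\sqrt m\log n)$
triples and time $n^{O(\log n)}$ suffice. Up to the factor $n^\beta\log n$, a
typical entity need be seen in only $\sqrt m$ of the $m$ relations. We do not
assume that the embeddings are incoherent, random or identifiable. To our
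knowledge, no earlier algorithm that runs in subexponential time learns such
models at this sample size, even for spread distributions. The algorithm is not
gradient descent, and its constants are far too large for practical use.

The remainder of the paper has the following plan. Section~\ref{sec:test}
states the main theorem, and shows that the errors of a candidate model produce
a correlation whose size does not depend on the scale of the scores.
Section~\ref{sec:list} shows how to locate this correlation by pooling all the
relations. Section~\ref{sec:algo} gives the algorithm and finishes the proof.
Section~\ref{sec:examples} presents examples, including a lower bound on norms,
and Section~\ref{sec:related} reviews related work.

\section{Wrong Scores as Low-Degree Correlations}
\label{sec:test}

We first fix the model and state the result. We then describe uncertainty about
an embedding by a linear frame, and use such frames to build a test for wrong
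scores. Vectors carry the Euclidean norm $|\cdot|$. We write $\|\cdot\|$ for the
operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\avg$ for a uniform
average.

\subsection{Modeling Relations and Samples}

There are $n\ge2$ entities and $m\le n$ relations. Let $\phi$ be a known
trilinear form on $(\R^k)^3$ with coefficients in $\{-1,0,1\}$. Embeddings
$w_r,e_i\in\R^k$ give the scores
\[
x_{rso}=\phi(w_r,e_s,e_o).
\]
An entity has the same embedding as subject and as object. The rank-$K$
\textsc{ComplEx} score $\mathrm{Re}\sum_{j\le K}w_{rj}e_{sj}\bar e_{oj}$ has this
form with $k=2K$. So do the scores of \textsc{DistMult}, the canonical polyadic
(CP) model and RESCAL, with $k=K$, $2K$ and $K^2$ respectively.

An \emph{observation} is a triple drawn from an unknown distribution $\mu$,
with a label $y\in\{-1,1\}$ that equals $1$ with probability $p_{rso}$.
Observations are independent. The logistic model is $p_{rso}=\sigma(x_{rso})$,
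where $\sigma(x)=1/(1+\mathrm e^{-x})$. A dot in an argument of $\mu$ denotes
summation over that argument.

\begin{defn}
Let $\Lambda\ge1$ and let $\ell\ge1$ be an integer. Put
$Q(s,o)=n\,\mu(\cdot,s,o)$. The distribution $\mu$ is
\emph{$(\Lambda,\ell)$-spread} if, for all $r,s,o$,
\[
\mu(r,s,\cdot)\le\frac{\Lambda}{mn},\qquad
\mu(r,\cdot,o)\le\frac{\Lambda}{mn},\qquad
\tr\,(QQ\T)^{\ell}\le\Lambda .
\]
\end{defn}

The definition is symmetric in subjects and objects. Its last condition says
that the graph of entity pairs, with all relations merged, mixes in about
$\ell$ steps. It holds with $\ell=1$ if $\mu(\cdot,s,o)\le\Lambda/n^2$. In
particular, every distribution with uniform two-way marginals is
$(1,1)$-spread. The distribution may depend on the embeddings.

\begin{thm}\label{thm:main}
There are absolute constants $c,c'>0$ and a randomized algorithm with the
following property. Let $\varepsilon,\beta\in(0,1)$, $b\ge1$ and
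\[
C=(2k\Lambda/\varepsilon)^{c'\ell/\beta}.
\]
Suppose that $\mu$ is $(\Lambda,\ell)$-spread, and that some embeddings with
coordinates in $[-2^b,2^b]$ satisfy
$\E_\mu|p_{rso}-\sigma(x_{rso})|\le c\,\varepsilon^8/k^3$. Given
$\varepsilon,\beta,b,\Lambda,\ell$, the algorithm uses at most
\[
C\,b\,n^{1+\beta}\sqrt m
\]
observations and time $n^{Cb}$. With probability at least $9/10$ it returns
embeddings in $\R^k$ whose scores $\hat x$ satisfy
$\E_\mu|p_{rso}-\sigma(\hat x_{rso})|\le\varepsilon$.
\end{thm}

\begin{cor}\label{cor:sign}
Suppose that $\mu$ is $(\Lambda,\ell)$-spread and that $y=\sign(x_{rso})$, where
the embeddings have coordinates in $[-1,1]$ and $|x_{rso}|\ge2^{-b}$ on the
support of $\mu$. Within the bounds of Theorem~\ref{thm:main}, with a larger
$c'$, one can find embeddings in $\R^k$ such that
$\Pr_\mu[\sign(\hat x_{rso})\ne y]\le\varepsilon$, with probability at least
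$9/10$.
\end{cor}

\begin{proof}
Multiply the relation embeddings by $2^bH$. Then
$|p_{rso}-\sigma(x_{rso})|\le\mathrm e^{-H}$ on the support of $\mu$. For a
suitable $H=O(\log(2k/\varepsilon))$, Theorem~\ref{thm:main} applies with
accuracy $\varepsilon/2$. A wrong sign forces
$|p_{rso}-\sigma(\hat x_{rso})|\ge1/2$.
\end{proof}

For the proof of Theorem~\ref{thm:main} we fix
\begin{equation}\label{eq:params}
D=k+1,\quad \nu=\frac{\varepsilon^2}{16},\quad \alpha=\frac{\nu}{12D},\quad
\kappa=\frac{\alpha^3}{6},\quad \delta=\frac{\kappa\nu}{16},\quad
\gamma=\frac{\kappa\nu}{48D^6},
\end{equation}
and choose $c$ so that $c\,\varepsilon^8/k^3\le\delta/2$. Round the embeddings
to a dyadic grid $\cU\subset[-2^b,2^b]^k$ with spacing of order
$\delta/(k^34^b)$, fine enough to change every score by at most $\delta/2$. We
call the rounded vectors the \emph{true} embeddings, and from now on $x_{rso}$
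denotes their scores. Thus
\begin{equation}\label{eq:grid}
\E_\mu|p_{rso}-\sigma(x_{rso})|\le\delta,\qquad
\ln|\cU|=O\big(k(b+\log(2k/\varepsilon))\big).
\end{equation}

\subsection{Frames}

The algorithm keeps a distribution on $\cU$ for each unknown embedding. Such a
distribution may have mass at many scales, so its covariance is of little use.
We use a robust scatter matrix in the style of \citet{maronna1976}, with the
subspace selection idea of \citet{dkt2021}. Write $\tilde u=(u,1)\in\R^D$ for
$u\in\R^k$.

\begin{lem}\label{lem:frame}
Let $\pi$ be a finitely supported distribution on $\R^k$. There are a subspace
$V\subseteq\R^D$ of dimension $v\ge1$ and an isomorphism $F:V\to\R^v$ such that
the functions
\[
\omega(u)=\frac{1}{\sqrt{1+|F\tilde u|^2}},\qquad
\psi(u)=\omega(u)F\tilde u,\qquad
\chi(u)=\one[\,|F\tilde u|>1\,],
\]
extended by $\omega=0$, $\psi=0$ and $\chi=1$ when $\tilde u\notin V$, satisfy
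\[
\E_\pi\,\psi\psi\T=\alpha I_v,\qquad \E_\pi\,\chi\le2\alpha D .
\]
\end{lem}

\begin{proof}
Write $\pi(V)=\Pr[\tilde u\in V]$, and choose $V$ to maximize
$\pi(V)-2\alpha\dim V$. Comparison with $\R^D$ gives
$\pi(V)\ge1-2\alpha(D-v)>0$, so $v\ge1$. Comparison with a subspace
$V'\subset V$ of dimension $j$ shows that $V\setminus V'$ has mass at least
$2\alpha(v-j)$. By finiteness of the support and compactness of the
Grassmannians, there is $a>0$ such that, for every such $V'$, the points of $V$
at distance at least $a$ from $V'$ already have this mass.

On isomorphisms $F:V\to\R^v$, consider
\[
\Phi(F)=\E\big[\one[\tilde u\in V]\ln(1+|F\tilde u|^2)\big]
-\alpha\ln\det(F\T F).
\]
Let $s_1\le\dots\le s_v$ be the singular values of $F$. Take $V'$ to be the
span of the first $j-1$ right singular vectors. This shows that $\tilde u\in V$
and $|F\tilde u|\ge as_j$ with probability at least $2\alpha(v-j+1)$. Summation
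by parts gives
\[
\Phi(F)\ge\alpha\sum_{j=1}^v\big(2\ln(1+a^2s_j^2)-\ln s_j^2\big).
\]
Each summand is bounded below, and tends to infinity as $s_j\to0$ or
$s_j\to\infty$. Hence $\Phi$ has a minimizer $F$. Differentiating along
$(I+\tau H)F$ for symmetric $H$ gives $\E\,\psi\T H\psi=\alpha\tr H$, which is the
first claim. Finally, $|F\tilde u|>1$ implies $|\psi|^2>1/2$, so
$\E\chi\le2\alpha(D-v)+2\E|\psi|^2=2\alpha D$.
\end{proof}

We call $(V,F)$ a \emph{frame} of $\pi$, and pad $\psi$ with zeros to length
$D$. The \emph{center} of $\pi$ is $\hat u=\E[\omega(u)u]/\E[\omega(u)]$. It
satisfies $\E\psi=\E[\omega]\,F(\hat u,1)$. The \emph{features} of $\pi$ are
the functions $1$, $\chi$, $\psi_i$ and $\psi_i\psi_j$ for $i,j\le D$. They
take values in $[-1,1]$.

\subsection{A Test for Wrong Scores}

Take three distributions $\pi_1,\pi_2,\pi_3$ with frames, and let
$\hat x=\phi(\hat u_1,\hat u_2,\hat u_3)$ be the score of their centers. For
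$u=(u_1,u_2,u_3)$, the difference $\phi(u)-\hat x$ is a trilinear form in
$\tilde u_1,\tilde u_2,\tilde u_3$. Restrict this form to
$V_1\times V_2\times V_3$, and let $W$ be its coefficient tensor in the
coordinates $F_1,F_2,F_3$, padded with zeros. For $y\in\{-1,1\}$ define
\begin{gather*}
U=\frac{W}{\sqrt{1+\|W\|_F^2}},\qquad
t(u)=U\big(\psi^{(1)}(u_1),\psi^{(2)}(u_2),\psi^{(3)}(u_3)\big),\\
G^y(u)=y\,t(u)-\tfrac13t(u)^2+\kappa\sum_{j=1}^3\chi^{(j)}(u_j).
\end{gather*}
Superscripts indicate the distribution to which a function belongs. Let
$\bar G^y$ be the mean of $G^y$ under $\pi_1\times\pi_2\times\pi_3$.

\begin{lem}\label{lem:test}
Let $u\in(\R^k)^3$ be arbitrary, and put $d=\min(1,|\phi(u)-\hat x|)$. Then
$t(u)(\phi(u)-\hat x)\ge0$, $|t(u)|\le d$, and
\[
G^y(u)-\bar G^y\ \ge\ y\,t(u)-\tfrac13t(u)^2+\kappa\,(d^2-6\alpha D).
\]
\end{lem}

\begin{proof}
By construction,
\[
t(u)=\frac{\omega^{(1)}(u_1)\,\omega^{(2)}(u_2)\,\omega^{(3)}(u_3)}
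{\sqrt{1+\|W\|_F^2}}\,\big(\phi(u)-\hat x\big).
\]
Also $|t|\le\|U\|_F\le1$. This proves the first two claims.

Under the product distribution, $\E t$ is a multiple of
$\phi(\hat u_1,\hat u_2,\hat u_3)-\hat x=0$. Lemma~\ref{lem:frame} gives
$\E t^2=\alpha^3\|U\|_F^2$. Hence
$\bar G^y\le\kappa(-2\|U\|_F^2+6\alpha D)$, and it remains to check that
\[
\sum_j\chi^{(j)}(u_j)+2\|U\|_F^2\ge d^2 .
\]
This is clear if one of the indicators equals $1$. Otherwise
$\tilde u_j\in V_j$ and $|F_j\tilde u_j|\le1$ for all $j$. Then
$|\phi(u)-\hat x|\le\|W\|_F$, so $d^2\le\min(1,\|W\|_F^2)\le2\|U\|_F^2$.
\end{proof}

A \emph{state} assigns a distribution $\pi_i$ on $\cU$, with a frame, to each
entity and each relation $i$. Its centers are embeddings, whose scores we denote
by $\hat x_{rso}$. The state is \emph{accurate} if
\[
\E_\mu\big(\sigma(x_{rso})-\sigma(\hat x_{rso})\big)^2\le\nu .
\]
For each triple, apply the construction above to $\pi_r,\pi_s,\pi_o$. Expanding
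$t$ and $t^2$ writes $G^y$ as a sum of $D^3+D^6+3\le2D^6$ \emph{terms}. Each
term is a coefficient $c^y_{rso}\in[-1,1]$ times a product of three features.
The indices of these features depend on the term but not on the triple.

Fix a term. Let $f_r,g_s,h_o$ be the values of its three features at the true
embeddings, and let $\bar f_r,\bar g_s,\bar h_o$ be their means in the state.
Give each observation the weight
\begin{equation}\label{eq:z}
z=\sigma(-y\hat x_{rso})\,c^y_{rso}\in[-1,1].
\end{equation}
The weight and the means can be computed. The vectors $f,g,h$ are unknown.

\begin{lem}\label{lem:progress}
If a state is not accurate, then for some term one of the numbers
\begin{equation}\label{eq:three}
\E\Big[z\,\frac{f_r-\bar f_r}{2}\,\bar g_s\bar h_o\Big],\qquad
\E\Big[z\,f_r\,\frac{g_s-\bar g_s}{2}\,\bar h_o\Big],\qquad
\E\Big[z\,f_rg_s\,\frac{h_o-\bar h_o}{2}\Big]
\end{equation}
has absolute value at least $\gamma$.
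\end{lem}

\begin{proof}
Put $\mathrm{Gap}=\E\big[\sigma(-y\hat x_{rso})(G^y(w_r,e_s,e_o)-\bar G^y)\big]$.
Suppose first that the labels are exactly logistic. Fix a triple, and write
$p=\sigma(x)$ and $\hat p=\sigma(\hat x)$. Then
\[
\E_y\,y\,\sigma(-y\hat x)=p-\hat p=:\Delta,\qquad
\E_y\,\sigma(-y\hat x)=p(1-\hat p)+\hat p(1-p)=:\zeta\le1 .
\]
The two summands of $\zeta$ have difference $\Delta$ and ratio
$\mathrm e^{x-\hat x}$, so
\[
\Delta=\zeta\tanh\frac{x-\hat x}{2}.
\]
With $d$ as in Lemma~\ref{lem:test}, this gives
$\zeta d/3\le|\Delta|\le\zeta d$. Hence $\Delta t\ge\zeta t^2/3$ and
$\zeta d^2\ge\Delta^2$. Lemma~\ref{lem:test} now yields
\[
\mathrm{Gap}\ge\kappa\,(\E_\mu\Delta^2-6\alpha D)\ge\kappa\nu/2 .
\]
Since $|G^y-\bar G^y|\le4$, Equation~\eqref{eq:grid} shows that passing to the
actual labels changes $\mathrm{Gap}$ by at most $4\delta$. Thus
$\mathrm{Gap}\ge\kappa\nu/4$, and some term has
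\[
\E\big[z\,(f_rg_sh_o-\bar f_r\bar g_s\bar h_o)\big]\ge\frac{\kappa\nu}{8D^6}=6\gamma .
\]
The left side is twice the sum of the numbers in~\eqref{eq:three}.
\end{proof}

The threshold $\gamma$ does not depend on $b$ or on $\mu$. The frames have
absorbed the scale of the scores.

\section{Finding Correlations in Multi-Relational Data}
\label{sec:list}

Lemma~\ref{lem:progress} provides a correlation among unknown vectors. There
can be many triples of vectors with such a correlation, and we cannot tell
which of them comes from the true embeddings. We therefore look for a short
list of candidates that is likely to cover any given one.

\begin{thm}\label{thm:list}
Let $\mu$ be $(\Lambda,\ell)$-spread, let $\gamma,\beta\in(0,1)$, and put
$L=(2\Lambda/\gamma)^{c''\ell/\beta}$ for a large absolute constant $c''$. Let
$(r,s,o,z)$ be random, with $(r,s,o)\sim\mu$ and $|z|\le1$. There is a
randomized algorithm that reads an expected $O(\ell/\beta)\,n^{1+\beta}\sqrt m$
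independent copies, and then outputs in time $n^{O(L)}$ a list of vectors in
$[-1,1]^n$ with the following property. For any fixed $f\in[-1,1]^m$ and
$g,h\in[-1,1]^n$ such that
\[
|\E[z\,f_rg_sh_o]|\ge\gamma,
\]
the list contains, with probability at least $1/2$, a vector $\eta$ with
$\avg_s\eta_sg_s\ge1/L$.
\end{thm}

The proof sends two walkers through the observed graph along the same sequence
of relations. This removes the unknown $f$ without requiring the walkers to
meet. Two entities that are each seen in somewhat more than $\sqrt m$ random
relations have a relation in common, which explains the sample size.

\subsection{Two Walks with the Same Relations}

Define $n\times n$ matrices
\[
P_r(s,o)=\frac{mn}{\Lambda}\,\mu(r,s,o),\qquad
A_r(s,o)=P_r(s,o)\,\E[z\mid r,s,o],\qquad P=\avg_rP_r=\frac Q\Lambda .
\]
Each $P_r$ is \emph{substochastic}, by which we mean nonnegative with all row
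and column sums at most $1$. Such matrices have operator norm at most $1$.
Moreover $\tr(PP\T)^\ell\le1$. Set
\[
\cM=\avg_rA_r\otimes A_r,\quad T=2\ell\lceil1/\beta\rceil,\quad
N_1=n^{1+\beta}\sqrt m,\quad \lambda=\frac{\Lambda N_1}{mn},\quad
\rho=\frac{2/\lambda+1/\lambda^2}{m}.
\]
Since $\lambda\ge n^\beta/\sqrt m$, we have $\rho\le3n^{-\beta}$.

A \emph{batch} consists of a Poisson number of samples, with mean $N_1$. Let
$\hat A_r(s,o)$ be $1/\lambda$ times the sum of the weights observed at
$(r,s,o)$ in the batch. Define $\hat P_r(s,o)$ in the same way with all weights
replaced by $1$. Distinct triples give independent variables, and entrywise
\[
\E\hat A_r=A_r,\quad \E\hat P_r=P_r,\quad |\hat A_r|\le\hat P_r,\quad
\operatorname{Var}\hat A_r\le\operatorname{Var}\hat P_r=P_r/\lambda .
\]
Take $T$ independent batches. For a word $w=(r_1,\dots,r_T)$ of relations, let
$\hat A_w$ be the product whose $j$th factor is $\hat A_{r_j}$ from batch $j$,
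transposed when $j$ is even. Define $\hat P_w$ likewise. Define $\hat A'_w$ and
$\hat P'_w$ from $T$ further batches. Our main tool is the linear map
\[
\cL(Y)=\avg_w\ \hat A_w\,Y\,(\hat A'_w)\T,\qquad Y\in\R^{n\times n}.
\]
It is a composition of $T$ maps, each of which averages over a single relation,
so it can be computed in time polynomial in $n$ and $T$.

Let $\Gamma$ be an $n\times n$ matrix of independent standard Gaussians. Put
$\Sigma_1=\E_\Gamma\,\cL(\Gamma)\cL(\Gamma)\T$ and
$\Sigma_2=\E_\Gamma\,\cL(\Gamma)\T\cL(\Gamma)$.

\begin{lem}\label{lem:moments}
Let $u\in\R^n$ have entries of absolute value at most $n^{-1/2}$. Put
$S=\cL(uu\T)$ and $Z=u\T Su$. With expectations over the batches:
\begin{enumerate}
\item[(i)] $\E Z=\langle u\otimes u,(\cM\cM\T)^{T/2}(u\otimes u)\rangle$ and
$\operatorname{Var}Z\le4^T/n$;
\item[(ii)] $\E\|S\|_F^2\le4^T$;
\item[(iii)] $\E\sum_{s,s'}|\Sigma_i(s,s')|\le6^Tn$ for $i=1,2$.
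\end{enumerate}
\end{lem}

\begin{proof}
Throughout, a matrix used at an even step is understood to be transposed. For
words $w,w'$, let $C(w,w')$ be the set of positions where they agree, and put
$Y_{ww'}=(1+1/\lambda)^{|C(w,w')|}$. By independence of the positions,
\begin{equation}\label{eq:Y}
\avg_{w,w'}Y_{ww'}^2=(1+\rho)^T\le4^T .
\end{equation}
For $J\subseteq C(w,w')$ and paths of entities $x=(x_0,\dots,x_T)$ and
$x'=(x'_0,\dots,x'_T)$, set
\[
K_J(x,x')=\prod_{j=1}^TP_{r_j}(x_{j-1},x_j)
\prod_{j\notin J}P_{r'_j}(x'_{j-1},x'_j)
\prod_{j\in J}\one[x'_{j-1}=x_{j-1},\ x'_j=x_j].
\]
The expected product of the weight of $x$ in $\hat P_w$ and the weight of $x'$
in $\hat P_{w'}$ equals $\sum_J\lambda^{-|J|}K_J(x,x')$. Here $J$ records the
steps at which a variance term is chosen. The same expansion holds for
$\hat A$, with the term for $J$ bounded in absolute value by
$\lambda^{-|J|}K_J(x,x')$. The term for $J=\emptyset$ is the product of the
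expectations.

We claim that
\begin{equation}\label{eq:mass}
\sum_{x,x'}K_J(x,x')\le n
\end{equation}
if $J\ne\emptyset$, and also for $J=\emptyset$ if the sum is restricted to
$x_0=x'_0$ or to $x_T=x'_T$. Indeed, fix $x$. Every maximal run of steps outside
$J$ has an endpoint at which $x'$ is prescribed. By substochasticity, summing
over $x'$ contributes a factor at most $1$. The remaining sum over $x$ is at
most $n$.

\emph{(i)} We have $Z=\avg_wZ_wZ'_w$, where $Z_w=u\T\hat A_wu$ and $(Z'_w)$ is an
independent copy of $(Z_w)$. Put $z_w=\E Z_w\in[-1,1]$. Then
$\E Z=\avg_wz_w^2$, which is the stated formula. By~\eqref{eq:mass},
\[
|\E Z_wZ_{w'}-z_wz_{w'}|\le(Y_{ww'}-1)/n .
\]
Consequently
\[
\operatorname{Var}Z=\avg_{w,w'}\big[(\E Z_wZ_{w'})^2-z_w^2z_{w'}^2\big]
\le\avg_{w,w'}\frac{Y_{ww'}^2-1}{n}\le\frac{4^T}{n}.
\]

\emph{(ii)} Equation~\eqref{eq:mass} with $x_0=x'_0$ gives
$|\E\langle\hat A_wu,\hat A_{w'}u\rangle|\le Y_{ww'}$. The quantity
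$\E\|S\|_F^2$ is the average of the squares of these expectations, so
\eqref{eq:Y} applies.

\emph{(iii)} By symmetry it suffices to treat
\[
\Sigma_1=\avg_{w,w'}\ \langle\hat A'_w,\hat A'_{w'}\rangle\,
\hat A_w\hat A_{w'}\T ,
\]
where the inner product is the Frobenius one. Replace $\hat A,\hat A'$ by
$\hat P,\hat P'$. By~\eqref{eq:mass} with $x_T=x'_T$, the entries of
$\hat P_w\hat P_{w'}\T$ have expected sum at most
$nY_{ww'}=n\sum_{J'\subseteq C(w,w')}\lambda^{-|J'|}$. Expanding the inner
product as well, we obtain
\begin{equation}\label{eq:closed}
\E\sum_{s,s'}|\Sigma_1(s,s')|\le
n\sum_{J,J'\subseteq[T]}\lambda^{-|J|-|J'|}\,m^{-|J\cup J'|}\,\Theta(J,J').
\end{equation}
Here $\Theta(J,J')$ is the sum of $K_J(x,x')$ over paths with $x_0=x'_0$ and
$x_T=x'_T$, averaged over the pairs of words that agree on $J\cup J'$.

The positions remain independent in this average. Hence
$\Theta(J,J')=\langle I_n,\cK_1\circ\dots\circ\cK_T(I_n)\rangle$, where
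\[
\cK_j(X)=
\begin{cases}
PXP\T & j\notin J\cup J',\\
\avg_rP_rXP_r\T & j\in J'\setminus J,\\
\diag\big(P\,(X_{ii})_i\big) & j\in J.
\end{cases}
\]
These maps and their adjoints preserve substochastic matrices. In particular,
$\Theta(J,J')\le n$.

Split $[T]$ into $T/\ell$ consecutive blocks of length $\ell$. Suppose that one
block avoids $J\cup J'$. Then $\Theta(J,J')=\langle X_1,BX_2B\T\rangle$, where
$X_1,X_2$ are substochastic and $B$ is an alternating product of $\ell$ factors
$P$ and $P\T$. Therefore
\[
\Theta(J,J')\le\|X_1\|\,\|X_2\|\,\|B\|_F^2\le\tr(PP\T)^\ell\le1 .
\]
Now group the terms of~\eqref{eq:closed} by the union $H=J\cup J'$. The
coefficients in a group sum to $\rho^{|H|}\le3^Tn^{-\beta|H|}$. If $H$ misses a
block, the group contributes at most $3^T$ to the sum. Otherwise
$|H|\ge T/\ell\ge1/\beta$, and it contributes at most $3^Tn^{-1}\cdot n=3^T$.
There are $2^T$ groups.
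\end{proof}

\subsection{Existence of a Short List}

We use the following bound \citep[Theorem~4.1.1]{tropp2015}. If an $n\times n$
matrix $X$ has centered jointly Gaussian entries, and both $\|\E XX\T\|$ and
$\|\E X\T X\|$ are at most $R$, then
\begin{equation}\label{eq:gauss}
\E\|X\|\le\sqrt{2R\ln(2n)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Set
\[
a=(\gamma/\Lambda)^{2T},\quad \tau=\frac a4,\quad B=4\cdot2^T,\quad
R=\frac{64\cdot6^TB^2}{\tau^2},\quad \theta_0=\frac{\tau^3}{128B^3}.
\]
These numbers and their reciprocals are at most $(2\Lambda/\gamma)^{O(T)}$.

If $n<64\cdot4^T/a^2$, output all of $\{-1,1\}^n$. The list has size at most
$2^L$. It suffices because $\mu(\cdot,s,\cdot)\le\Lambda/n$ implies
$\avg_s|g_s|\ge\gamma/\Lambda$. Assume from now on that $n\ge64\cdot4^T/a^2$.

\emph{The procedure.} Compute $\cL,\Sigma_1,\Sigma_2$. Let $\Pi_i$ be the
projection onto the coordinates $s$ with $\sum_{s'}|\Sigma_i(s,s')|\le R$.
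Repeat the following $n^{O(R/\tau^2)}$ times. Draw $\Gamma$, form
\[
X=\Pi_1\cL(\Gamma)\Pi_2 ,
\]
and compute a singular value decomposition of $X$. For each left singular
vector $y$, add to the list the two vectors $\pm\theta_0\sqrt n\,y/2$, with
entries clipped to $[-1,1]$.

\emph{The signal.} Put $u=g/\sqrt n$ and $v=h/\sqrt n$. Then
$\avg_rf_r\,u\T A_rv=\E[zf_rg_sh_o]/\Lambda$. By the Cauchy--Schwarz inequality,
\[
|\cM\T(u\otimes u)|\ge\langle u\otimes u,\cM(v\otimes v)\rangle
=\avg_r\,(u\T A_rv)^2\ge(\gamma/\Lambda)^2 .
\]
Since $|u|\le1$, Jensen's inequality for the spectral measure of $\cM\cM\T$ and
Lemma~\ref{lem:moments}(i) give $\E Z\ge a$. By Chebyshev's and Markov's
inequalities, with probability at least $3/4$ the batches satisfy
\[
Z\ge a/2,\qquad \|S\|_F\le B,\qquad
\sum_{s,s'}|\Sigma_i(s,s')|\le16\cdot6^Tn\quad(i=1,2).
\]
Fix such batches. Each $\Pi_i$ deletes at most $16\cdot6^Tn/R$ coordinates, so
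$|u-\Pi_iu|\le\tau/(2B)$. Hence $S_0=\Pi_1S\Pi_2$ satisfies
\[
\|S_0\|_F\le B,\qquad u\T S_0u\ge a/2-\tau=\tau .
\]

\emph{The noise.} We have $\E_\Gamma XX\T\preceq\Pi_1\Sigma_1\Pi_1$. The latter
matrix is symmetric with absolute row sums at most $R$, so its norm is at most
$R$. The same holds for $\E_\Gamma X\T X$, and~\eqref{eq:gauss} applies to $X$.

Write $\Gamma=\xi\,uu\T/|u|^2+\Gamma^\perp$, where $\xi$ is a standard Gaussian
independent of $\Gamma^\perp$. Then
\[
X=\frac{\xi}{|u|^2}S_0+X^\perp,\qquad X^\perp=\E[X\mid\Gamma^\perp].
\]
By Jensen's and Markov's inequalities, $\|X^\perp\|\le2\sqrt{2R\ln(2n)}$ with
probability at least $1/2$. Independently, $\xi\ge8\sqrt{2R\ln(2n)}/\tau$ with
probability $n^{-O(R/\tau^2)}$. So with probability at least $3/4$, both events
occur in some repetition. In that repetition, $X'=|u|^2X/\xi$ satisfies
\[
\|X'-S_0\|\le\tau/4 .
\]

\emph{Extracting a vector.} The matrix $X'$ has norm at most $2B$. By Weyl's
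inequality, at most $16B^2/\tau^2$ of its singular values exceed $\tau/2$. We
have $u\T X'u\ge3\tau/4$, and the remaining singular values contribute at most
$\tau/2$ to this. Hence some left singular vector $y$ satisfies
\[
|\langle u,y\rangle|\ge\frac{\tau/4}{2B\cdot16B^2/\tau^2}=\theta_0 .
\]
Choose its sign so that $y'=\sqrt n\,y$ has $\avg_sg_sy'_s\ge\theta_0$. Since
$\avg_s(y'_s)^2=1$, clipping $y'$ at $\pm2/\theta_0$ changes this average by at
most $\theta_0/2$. The corresponding vector $\eta$ in the list therefore has
$\avg_s\eta_sg_s\ge\theta_0^2/4\ge1/L$. The total failure probability is at most
$1/2$.
\end{proof}

\section{Algorithm}
\label{sec:algo}

We return to the parameters~\eqref{eq:params}. Let $L$ be as in
Theorem~\ref{thm:list}, and let $\theta$ be the largest power of $2$ not
exceeding $\min(1/L,\gamma/(2\Lambda))$.

Given a state and a term, we form three lists from observations weighted
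by~\eqref{eq:z}. The \emph{subject list} is given by Theorem~\ref{thm:list}. The
\emph{object list} is given by the same theorem, with subjects and objects
exchanged. For the \emph{relation list}, consider
\[
a_r=\frac m\Lambda\,\mu(r,\cdot,\cdot)\,\E[z\,\bar g_s\bar h_o\mid r]\in[-1,1].
\]
This is the mean, over one observation, of $(m/\Lambda)z\bar g_s\bar h_o$ times
the indicator that its relation is $r$. Estimate it by the empirical mean of
$\lceil8m/\gamma^2\rceil$ observations, clipped to $[-1,1]$. The relation list
consists of the resulting vector $\hat a$ and its negative.

To \emph{update} the state with a vector $\eta$ from one of these lists, let
$\varphi_i$ be the feature of $\pi_i$ that the term uses in the corresponding
position. Set
\begin{equation}\label{eq:update}
\pi_i^{\rm new}(u)\ \propto\ \pi_i(u)\Big(1+\frac\theta2\,\eta_i\varphi_i(u)\Big)
\end{equation}
for all entities $i$, or for all relations $i$ in the case of the relation
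list. Then recompute the frames.

\medskip
\noindent\textbf{Algorithm 1.} Put $H=\lceil8\ln|\cU|/\theta^2\rceil+1$.
\begin{enumerate}
\item Start a collection with one state, in which every $\pi_i$ is uniform on
$\cU$.
\item Repeat $40H$ times. Draw fresh observations, to be shared by all states
and terms in this round. For every current state, every term and every vector
in the three lists, add the updated state to the collection. Keep the old
states.
\item On a fresh validation sample, compute for each state the mean of
$(\one[y=1]-\sigma(\hat x_{rso}))^2$. Return the centers of a state that
minimizes it.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One round.} Let $u_i^*\in\cU$ be the true embedding of $i$. Fix a state
that is not accurate. We claim that, with probability at least $1/2$, one of its
updates satisfies
\begin{equation}\label{eq:adv}
\avg_i\ \eta_i\big(\varphi_i(u_i^*)-\E_{\pi_i}\varphi_i\big)\ge2\theta .
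\end{equation}
Take the term given by Lemma~\ref{lem:progress}. If the second or third number
in~\eqref{eq:three} is large, the claim follows from Theorem~\ref{thm:list}. If
the first is large, then $|\avg_ra_r(f_r-\bar f_r)/2|\ge\gamma/\Lambda$. The
variance of the empirical means gives
\[
\E\avg_r(\hat a_r-a_r)^2\le
\frac{\gamma^2}{8m}\avg_r\frac{m^2}{\Lambda^2}\mu(r,\cdot,\cdot)
=\frac{\gamma^2}{8\Lambda^2}.
\]
With probability at least $1/2$, the root mean square error of $\hat a$ is thus
at most $\gamma/(2\Lambda)$. One of $\pm\hat a$ then satisfies~\eqref{eq:adv}.

\emph{The number of rounds.} Consider the potential
\[
\Psi=\avg_{\text{entities }i}\ln\frac1{\pi_i(u_i^*)}
+\avg_{\text{relations }i}\ln\frac1{\pi_i(u_i^*)} .
\]
It is nonnegative and starts at $2\ln|\cU|$. For $|x|\le1/2$ we have
$x-x^2\le\ln(1+x)\le x$. Apply the first inequality to the factor
in~\eqref{eq:update} and the second to the normalizing constant. If the left
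side of~\eqref{eq:adv} is at least $\theta$, the update decreases $\Psi$ by at
least $\theta^2/2-\theta^2/4=\theta^2/4$. So no sequence of $H$ such updates
exists.

Follow one state through the rounds. If it is not accurate and has an update
satisfying~\eqref{eq:adv}, take that update. Otherwise keep it. The state that
we follow is independent of the fresh observations and random choices of the
next round. Until it is accurate, each round therefore succeeds with conditional
probability at least $1/2$. The expected number of rounds needed is at most
$2H$. By Markov's inequality, the final collection contains an accurate state
with probability at least $19/20$.

\emph{Validation.} An accurate state has
$\E_\mu(p_{rso}-\sigma(\hat x_{rso}))^2\le2\nu+2\delta\le3\nu$. This quantity
differs from the expected validation loss by a constant that does not depend on
the state. The collection has $M=(D^6n^{O(L)})^{O(H)}$ members. By Hoeffding's
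inequality, $O(\nu^{-2}\log M)$ observations estimate all their losses within
$\nu$, with probability at least $99/100$. The returned state then has
\[
\E_\mu|p_{rso}-\sigma(\hat x_{rso})|\le\sqrt{5\nu}\le\varepsilon .
\]

\emph{Resources.} We have $1/\gamma=(2k/\varepsilon)^{O(1)}$.
By~\eqref{eq:grid}, each of $L$, $1/\theta$ and $H/b$ is at most
$(2k\Lambda/\varepsilon)^{O(\ell/\beta)}$. The expected number of observations is
\[
O\big(H\,(Tn^{1+\beta}\sqrt m+m/\gamma^2)+\nu^{-2}\log M\big).
\]
Abort if $100$ times this number is exceeded, which happens with probability at
most $1/100$. As $m\le n$, this gives the stated sample bound, and the success
probability is at least $9/10$.

It remains to account for arithmetic. In~\eqref{eq:update}, round $\eta_i$ and
$\varphi_i$ to multiples of $\theta/16$. This changes the left side
of~\eqref{eq:adv} by less than $\theta$, which the potential argument allows.
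Every $\pi_i$ is then rational, with bit length polynomial in $H$.

The subspace in Lemma~\ref{lem:frame} is spanned by at most $D$ lifted grid
points, and is found by enumeration. After clearing denominators, the equation
$\E\psi\psi\T=\alpha I_v$ is a polynomial system of degree $O(|\cU|)$ in at most
$D^2$ unknowns. A real algebraic solution can be found and approximated in time
$|\cU|^{O(D^2)}$ times a polynomial in the input length and the requested
precision \citep{bpr2006}. The same bound covers the evaluation of centers,
features and coefficients. Gaussians and singular value decompositions are also
computed approximately. The proof of Theorem~\ref{thm:list} applies to the
decomposition of any matrix close enough to $X'$, so this affects only the
constants. The total time is at most $n^{Cb}$ when $c'$ is large enough.
\end{proof}

\section{Examples}
\label{sec:examples}

We illustrate the sampling condition, show that it does not imply a large
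margin, and discuss the exponent in the sample size.

\subsection{One-to-One Relations with Negative Sampling}

Suppose that every relation is a permutation of the entities, and that the
average of the $m$ permutation matrices has second singular value at most
$n^{-a}$, for a fixed $a>0$. Draw a uniform true fact, and with probability
$1/2$ replace its subject or its object by a uniform entity. This is the
negative sampling used by \citet{trouillon2017}, with one negative per positive.
The marginals on $(r,s)$ and $(r,o)$ are uniform, and $Q$ has one singular value
equal to $1$ and all others at most $n^{-a}$. The distribution is therefore
$(2,\lceil1/(2a)\rceil)$-spread.

The same holds if the negatives come from a second family of permutations with
the same spectral bound. They may thus be near misses chosen with knowledge of
the embeddings. In either case, Corollary~\ref{cor:sign} applies whenever the
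labels have a low-rank representation with margin $2^{-b}$.

An extreme case is the uniform distribution on the triples of a Latin square,
which is $(1,1)$-spread. Distinct triples in its support never agree in two
positions. For every unfolding of the observed tensor, the $n$ rows therefore
have disjoint supports, and their Gram matrix is diagonal. The map $\cL$ does
not depend on such coincidences.

\subsection{A Spread Distribution without a Large Margin}

For a tensor $X$, let $\|X\|_*$ be the infimum of
$\sum_j\|f^j\|_\infty\|g^j\|_\infty\|h^j\|_\infty$ over all real decompositions
$X_{rso}=\sum_jf^j_rg^j_sh^j_o$, of any length.

\begin{prop}\label{prop:margin}
For every integer $q\ge2$ there is a $(400,1)$-spread distribution with $m=q^4$
and $n=20q^4$, whose labels are the signs of nonzero entries of a tensor of CP
rank at most $4$ with integer factors bounded by $n$, such that every tensor $X$
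satisfies
\[
\E\ln\big(1+\mathrm e^{-yX_{rso}}\big)\ \ge\
\ln2-O\big(n^{-1/8}\sqrt{\log n}\,\big)\,\|X\|_* .
\]
\end{prop}

\begin{proof}
The relations are the points of $[q]\times[q]\times[q^2]$, and the entities are
the points of $[2q]\times[2q]\times[5q^2]$. Draw $r$ and $s$ uniformly from the
first box, and $d$ uniformly from $\{\pm1,\dots,\pm q\}$, all independently. Set
\[
o=(r_1+s_1,\ r_2+s_2,\ r_3+s_3+r_1s_2+q+d),\qquad y=\sign(d).
\]
The score $o_3-(r_3+q)-s_3-r_1s_2=d$ has CP rank at most $4$. Given $d$, any two
of $r,s,o$ determine the third. So every two-way marginal is at most $q^{-8}$,
and the distribution is $(400,1)$-spread.

By convexity, $\ln(1+\mathrm e^{-x})\ge\ln2-x/2$. It therefore suffices to prove
$|\E[yf_rg_sh_o]|=O(\sqrt{\log q/q})$ for $f,g,h$ bounded by $1$. We may take
$g$ to vanish outside the first box. Write $e(x)=\mathrm e^{2\pi ix}$, and let
$E_t$ be the $q\times q$ matrix $(e(tij))_{i,j\in[q]}$.

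For functions $F,G$ on $[q]^2$ and $H$ on $[2q]^2$, we claim that
\begin{equation}\label{eq:twist}
\Big|\sum_{a,x\in[q]^2}F(a)G(x)H(a+x)\,e(ta_1x_2)\Big|
\le\|E_t\|\,\|F\|_2\|G\|_2\|H\|_2 .
\end{equation}
Indeed, write $H(j_1,j_2)=\int_0^1\hat H(\xi,j_2)e(\xi j_1)\,d\xi$ and
$\check G(\xi,x_2)=\sum_{x_1}G(x)e(\xi x_1)$. The sum equals
\[
\int_0^1\sum_{a_2,x_2}\Big[\sum_{a_1}F(a)e(\xi a_1)e(ta_1x_2)\Big]
\check G(\xi,x_2)\,\hat H(\xi,a_2+x_2)\,d\xi .
\]
As a function of $(a_2,x_2)$, the bracket has norm at most $\|E_t\|\|F\|_2$, and
the other factor has norm at most
$\|\check G(\xi,\cdot)\|_2\|\hat H(\xi,\cdot)\|_2$. The Cauchy--Schwarz
inequality and Parseval's identity give~\eqref{eq:twist}.

Now expand $h$ in its third coordinate, with frequency $t\in[-1/2,1/2]$, and
apply~\eqref{eq:twist} to the partial Fourier transforms of $f,g,h$. The
transform of $f$ has norm at most $q^3$ for each $t$. By Parseval's identity,
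the product of the other two norms has integral at most
$\|g\|_2\|h\|_2\le\sqrt{20}\,q^4$. Thus
\[
|\E[yf_rg_sh_o]|\le\frac{\sqrt{20}}{q}\,
\sup_t\ \big|\E[\sign(d)e(td)]\big|\,\|E_t\| .
\]
Put $v=q|t|$, where we may assume $t\ne0$. The first factor in the supremum is
$O(\min(v,1/v))$. The row sums of $E_t^*E_t$ give
\[
\|E_t\|^2\le\sum_{|j|<q}\min\Big(q,\frac1{2\,\mathrm{dist}(tj,\mathbb Z)}\Big)
=O\Big((v+1)\Big(q+\frac{\log q}{|t|}\Big)\Big).
\]
For the last step, split the range of $j$ into $O(v+1)$ intervals, on each of
which the points $tj$ are $|t|$-separated modulo $1$. Hence
$\|E_t\|^2=O(q\log q\cdot\max(v,1/v))$, and the supremum is $O(\sqrt{q\log q})$.
\end{proof}

On this distribution, any model that improves on the zero score by a constant
in logistic loss has $\|X\|_*=\Omega(n^{1/8}/\sqrt{\log n})$, whatever its rank.
A sample bound that is quadratic in this norm therefore carries an extra factor
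of about $n^{1/4}$. After normalizing the factors, Corollary~\ref{cor:sign}
applies with $k=8$ and $b=O(\log n)$, and uses $O(n^{3/2+\beta}\log n)$
observations for fixed $\varepsilon$ and $\beta$.

\subsection{The Exponent \texorpdfstring{$3/2$}{3/2}}

Take $m=n$, uniform sampling, and real rank-one embeddings with values $\pm1$.
Logistic labels are then noisy parity equations in three variables. It is widely
conjectured that $n^{3/2-a}$ such equations, for fixed $a>0$, cannot be
distinguished from random ones in quasi-polynomial time. See
\citet{barak2016} for the link with tensor completion and for the sum-of-squares
evidence. An accurate predictor would distinguish them. Under this conjecture,
the exponent in Theorem~\ref{thm:main} is optimal for $m=n$, up to $\beta$. We
prove no unconditional lower bound of this kind.

\section{Related Work}
\label{sec:related}

We first discuss guarantees for completion, and then the sources of our
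techniques.

\subsection{Completion from Signs}

\citet{srebro2004} bound the generalization error of low-rank sign predictions
for matrices under any distribution. \citet{lee2021} obtain nearly linear sample
bounds for tensors of low sign-rank. These are statistical results, which do not
supply an efficient way to find the minimizer. One-bit completion with a link
function was studied by \citet{davenport2014} for matrices and by
\citet{ghadermarzy2018} for tensors. Their bounds grow at least polynomially
with the size of the scores. \citet{chen2025} give efficient algorithms for
logistic and one-bit tensor estimation from Gaussian measurements. When exact
values of a matrix are sampled uniformly, \citet{kelner2023} complete most rows
and columns under a rank assumption alone.

\citet{barak2016} complete noisy third-order tensors with bounded factors from
about $n^{3/2}$ uniform entries, and \citet{montanari2018} reach this scale by
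spectral methods. The same threshold has been attained on arbitrary hypergraphs
for refuting Boolean constraints \citep{abascal2021} and for solving semirandom
planted ones \citep{guruswami2023}. Those algorithms run in polynomial time and
need no spread condition, but their variables are Boolean. Here an embedding has
$2^{\Theta(bk)}$ relevant values, and the sample size is linear in $b$.

\citet{hatami2022} showed that matrices of constant sign-rank can have
polynomially small discrepancy, and hence margin. Proposition~\ref{prop:margin}
is a three-way analogue of their result, built so that the hard distribution is
spread.

\subsection{Techniques}

Changing coordinates to create an average margin goes back to
\citet{forster2002} for sign-rank and to \citet{blum1998} for halfspaces. See
also \citet{dkt2021}. In those settings the vectors being normalized are given.
Section~\ref{sec:test} instead normalizes a distribution of guesses for each
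unknown vector. The update~\eqref{eq:update} and its potential are the
multiplicative weights argument of \citet{hardt2010}. Enumerating candidates in
a small eigenspace is familiar from algorithms for unique games
\citep{arora2010}.

The matrix $\avg_rA_r\otimes A_r$ comes from the refutation of constraints of odd
arity \citep{friedman2005,barak2016}. Waiting for a Gaussian to be unusually
well aligned with a hidden vector is a device of \citet{ge2015} and
\citet{ma2016}. Longer tensor networks with a random contraction are used by
\citet{moitra2019}. What we add is the test of Lemma~\ref{lem:progress}, which is
independent of scale, and the analysis in Lemma~\ref{lem:moments}, which needs
only two-way marginals and no generative model for the weights.

\section{Discussion and Future Work}

Three restrictions remain. The first is the spread condition. Real knowledge
graphs have very uneven degrees, and their relations often have small domains,
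so $\Lambda$ can be large. We do not know whether $n^{1+\beta}\sqrt m$
observations suffice in subexponential time for every distribution.

The second is the cost. The time is quasi-polynomial when $b$ is polylogarithmic
and the other parameters are fixed, and it remains so for $\ell=O(\log\log n)$.
But it is exponential in a power of $k/\varepsilon$, so the theorem does not
give the very small error rates needed to rank one object above all others.

The third is the noise model. The proof uses the logistic link, and tolerates
only a deviation of order $\varepsilon^8/k^3$ from it. We also leave open the
question of \citet{trouillon2017} about the local minima of their objective. Our
proof does suggest an experiment, which is to give each entity and each relation
its own robust linear preconditioner during training.

\section{Conclusion}

For spread sampling distributions, and for fixed rank and accuracy, trilinear
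embedding models can be learned from $O(b\,n^{1+\beta}\sqrt m)$ labeled triples
in time $n^{O(b)}$, where $2^b$ bounds the embeddings or the inverse margin.
Under these conditions, the two reasons given for \textsc{ComplEx} to generalize
both have algorithmic force. A low-rank sign pattern can be learned even when
its margin is polynomially small, and shared entity embeddings let an algorithm
predict relations in which an entity has never been observed.

\end{document}
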